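# Tight Bounds on Derandomization for Zero-Shot Learning with Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much randomness is needed to obtain worst-case guarantees in zero-shot learning with attributes. Mazzetto et al. (2022) derived a lower bound $Q$ on the error that can be guaranteed from a class-attribute matrix, and matched it with a classifier that uses unrestricted randomness. We show that a uniform mixture of $r$ deterministic classifiers guarantees error $(1+1/r)Q$, for any number of classes and attributes, and that it can be found in polynomial time for fixed $r$. The factor $1+1/r$ is optimal for every $r$, and we determine the whole range of possible guarantees. In particular, there are matrices with $Q\le 1/2$ on which every deterministic classifier has worst-case error close to $1$. The same factor is the exact threshold of efficient approximation unless P = NP. Finally, the bound $Q$ is always attained deterministically if and only if there are at most three classes, in which case it has a closed form.

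## 1 Introduction

Zero-shot learning (ZSL) replaces labeled examples of the target classes with descriptions of those classes. In attribute-based ZSL, the description is a *class-attribute matrix*, which records how often each attribute occurs in each class. The matrix says nothing about how attributes occur together. A guarantee based on it must therefore hold for every joint distribution with the given frequencies.

Mazzetto et al. (2022) identified the best such guarantee. Their lower bound $Q$ is the largest Bayes error of a distribution consistent with the matrix, and their main theorem gives a randomized classifier with expected error at most $Q$ on all these distributions. They obtain a deterministic classifier only for two classes. However, the standard ZSL methods return one fixed label for each input, and for such methods $Q$ need not be the right bound. This raises the question: *what error can be guaranteed from a class-attribute matrix with little or no randomness?*

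We answer it for every randomness budget. Let $D_r$ be the smallest worst-case error of a uniform mixture of $r$ deterministic classifiers. Thus $D_1$ is the tight lower bound for deterministic methods, and $D_{2^b}$ is the tight lower bound for methods that use $b$ random bits. We prove that
$$
Q\ \le\ D_r\ \le\ \min\Big\{1,\ \Big(1+\frac1r\Big)Q\Big\},
$$
and that every pair of values allowed by these inequalities is approached by some matrix. Letting $r\to\infty$ gives back the guarantee $Q$. At the other end, the lower bound for deterministic methods can be twice as large as $Q$.

The upper bound comes from a short rounding argument. Most of the work goes into showing that it cannot be improved, either in value or by an efficient algorithm on matrices where a better classifier exists.

**Contributions.**

1. We characterize $D_r$, and we construct a mixture of $r$ deterministic classifiers with worst-case error at most $(1+1/r)Q$ (Section 4.1).
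2. For three classes we give a closed form for $Q$ and a deterministic classifier that attains it. With four classes, randomness is already necessary (Section 4.2).
3. We give an explicit lower bound for weak attributes. It shows that determinism can cost a factor $\Theta(k)$ in accuracy with $k$ classes (Section 4.3).
4. We prove that the factor $1+1/r$ is tight, and that approximating $D_r$ within any smaller constant factor is NP-hard (Section 4.4).

## 2 Background and Related Work

The closest work is Mazzetto et al. (2022), whose model we use. They express $Q$ as a linear program (their Theorem 4.1), solve the case of two classes (Theorem 4.2), and prove tightness for randomized classifiers (Theorem 4.3).

Minimax classification from marginals predates that paper. Eban et al. (2014) obtain a factor-two guarantee for deterministic rules through the hinge loss. Razaviyayn et al. (2015) obtain constant-factor guarantees for binary labels and pairwise marginals. Mazuelas et al. (2020, 2023) show that minimax classifiers under moment constraints are described by affine scores, with one constraint for each subset of labels. Our Lemma 3.1 is an instance of this standard duality. It is also folklore that predicting the most likely output of a randomized classifier at most doubles its error, so the inequality $D_1\le 2Q$ is not new. To our knowledge, its tightness in this model, the trade-off for $r\ge2$, and the matching hardness are new.

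Our linear program keeps only constraints on small sets of classes. Dai et al. (2023) and García Trillos et al. (2024) use such truncations to bound adversarial risk. Our rounding rule is adapted from the quota of Droop (1881) for allocating seats in an election.

Larsen et al. (2024) prove that derandomization is computationally hard in multi-distribution learning, where labels are binary and the distributions form a finite list. For $r=1$, our threshold parallels the factor two for Vertex Cover, proved by Khot and Regev (2008) under the Unique Games Conjecture and announced unconditionally by OpenAI (2026). We use neither result, and reduce from ordinary Label Cover for all $r$. Testing several edges against partitions of the label set follows Feige (1998). Our hypergraphs without short cycles come from the deletion method of Erdős and Hajnal (1966).

## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. Proofs are in the appendices.

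There are $k$ equally likely classes and $n$ binary attributes, observed without noise. The class-attribute matrix $A\in[0,1]^{k\times n}$ has rows $a_1,\dots,a_k$. Its entries are rational in all computational statements. A joint distribution is *consistent* with $A$ if, for every $j$, the distribution $\mu_j$ of the attribute vector given class $j$ has mean $a_j$.

Class $j$ *fixes* attribute $i$ if $A_{ji}\in\{0,1\}$. Otherwise $i$ is *free* for $j$. Every consistent $\mu_j$ is supported on the face
$$
F_j=\{v\in\{0,1\}^n:\ v_i=A_{ji}\text{ for every } i \text{ fixed by } j\}.
$$
A *separator* for two classes is an attribute with entry $1$ for one of them, $0$ for the other, and $1/2$ for all remaining classes. It makes the faces of the two classes disjoint.

A classifier $W$ outputs class $j$ on input $v\in\{0,1\}^n$ with probability $W_j(v)$. Its worst-case error is
$$
\operatorname{err}(W)=1-\frac1k\sum_{j=1}^k\ \min_{\mu_j:\ \mathbb E_{\mu_j}v=a_j}\mathbb E_{\mu_j}W_j(v).
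$$
By Theorem 4.3 of Mazzetto et al. (2022), the largest Bayes error of a consistent distribution is
$$
Q=Q(A)=\min_W\operatorname{err}(W).
$$

For a tuple $f=(f_1,\dots,f_k)$ of affine functions on $\mathbb R^n$, put $\operatorname{acc}(f)=\frac1k\sum_j f_j(a_j)$. We write $f\le W$ if $f_j(v)\le W_j(v)$ for all $j$ and all $v\in\{0,1\}^n$.

**Lemma 3.1.** *For every classifier $W$, we have $1-\operatorname{err}(W)=\max_{f\le W}\operatorname{acc}(f)$.*

We call a maximizing tuple a *certificate* of $W$.

## 4 Lower Bounds for Zero-Shot Learning with Limited Randomness

Let $\mathcal G_r$ be the set of uniform mixtures of $r$ deterministic classifiers, not necessarily distinct. Equivalently, $W\in\mathcal G_r$ if all the numbers $rW_j(v)$ are integers. Define
$$
D_r=D_r(A)=\min_{W\in\mathcal G_r}\operatorname{err}(W).
$$
Clearly $Q\le D_r\le D_1$.

Our main negative results hold for a larger family. A classifier is *$r$-sparse* if on each input it gives positive probability to at most $r$ classes. This covers every mixture of $r$ deterministic classifiers, even with unequal weights that depend on the input.

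**Example.** Take classes $0,1,2,3$ and $0<\delta<1/30$. For attributes $i\in[3]$ and classes $j\in[3]$, let
$$
A_{0i}=1-6\delta,\qquad A_{jj}=1/2,\qquad A_{ji}=\delta\quad(i\ne j).
$$
Add a separator for each pair of classes in $[3]$. An input $v$ then lies in at most one of $F_1,F_2,F_3$. If it lies in none, predict $0$. If it lies in $F_j$, pick $i\in[3]\setminus\{j\}$ with a fair coin, and predict $0$ if $v_i=1$ and $j$ otherwise.

Each class $j\in[3]$ has error $\delta$. Class $0$ has error at most $\frac12\sum_{i\le3}\mathbb E(1-v_i)=9\delta$. Hence $Q\le3\delta$. Proposition 4.4 shows that for small $\delta$ the coin cannot be removed.

### 4.1 Computing the Lower Bound

We begin with an exact description of $D_r$.

**Theorem 4.1.** *The value $1-D_r$ is the maximum of $\operatorname{acc}(f)$ over affine tuples satisfying*
$$
\sum_j\lceil r f_j(v)\rceil_+\le r\qquad\text{for all } v\in\{0,1\}^n. \tag{1}
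$$
*For $r=1$ and an optimal $f$, the linear classifier $v\mapsto\arg\max_j f_j(v)$ has worst-case error $D_1$.*

Condition (1) is not convex, so we use a relaxation. Define $L_r$ by
$$
1-L_r=\max\Big\{\operatorname{acc}(f):\ \sum_{j\in S}f_j(v)\le1\ \text{ for all } v\in\{0,1\}^n \text{ and all } S\subseteq[k],\ |S|\le r+1\Big\}. \tag{2}
$$
If $f_j(v)=c_j+\sum_i b_{ji}v_i$, the constraints for $S$ amount to
$$
\sum_{j\in S}c_j+\sum_i\Big(\sum_{j\in S}b_{ji}\Big)_+\le1 .
$$
So (2) is a linear program with $O(nk^{r+1})$ variables and constraints.

Given an optimal $f$ and an input $v$, form a list in which class $j$ appears
$$
\nu_j(v)=\big(\lceil (r+1)f_j(v)\rceil-1\big)_+
$$
times. Pad the list to length $r$ with class $1$, and output a uniformly random entry.

**Theorem 4.2.** *The list never has more than $r$ entries, and the resulting classifier $W\in\mathcal G_r$ satisfies*
$$
L_r\le Q\le D_r\le\operatorname{err}(W)\le\Big(1+\frac1r\Big)L_r\le\Big(1+\frac1r\Big)Q .
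$$

### 4.2 Lower Bound for Three Classes

For $k=2$, Mazzetto et al. (2022) show that $D_1=Q$ and that one attribute suffices. We extend this to $k=3$. For $\{j,l,l'\}=\{1,2,3\}$, define
$$
y_{jl}=1-\max_i|A_{ji}-A_{li}|,
$$
$$
x_j=\min\Big\{1,\ \min_i(1-A_{ji}+A_{li}+A_{l'i}),\ \min_i(2+A_{ji}-A_{li}-A_{l'i})\Big\}.
$$

**Theorem 4.3.** *If $k=3$, then*
$$
D_1=Q=\tfrac13\min\{y_{12}+y_{13}+y_{23},\ \ x_1+y_{23},\ \ x_2+y_{13},\ \ x_3+y_{12}\}.
$$
*This error is attained by a deterministic classifier that reads at most three attributes.*

The equality $D_1=Q$ extends no further.

**Proposition 4.4.** *The matrix of the Example has $D_1\ge\frac{15}4\delta(1-30\delta)$. Consequently, for every $k\ge4$ and $\varepsilon\in(0,1)$, some matrix with $k$ classes has $D_1\ge(\frac54-\varepsilon)Q>0$.*

### 4.3 Lower Bound for Weak Attributes

The next bound can be read directly from the matrix, and it can be much stronger than $Q$.

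**Theorem 4.5.** *If $|A_{ji}-\frac12|\le\frac1{64r}$ for all $j,i$, then every $r$-sparse classifier has worst-case error at least $1-32r^2/k$. For every $k$, some matrix satisfying this condition has $Q\le1-(32r)^{-2}$.*

A constant classifier has accuracy $1/k$. Hence, for fixed $r$, the largest possible accuracy ratio $(1-Q)/(1-D_r)$ is $\Theta(k)$.

### 4.4 The Factor $1+1/r$ is Tight

Our main result shows that Theorem 4.2 cannot be improved for any $r$.

**Theorem 4.6.** *Fix $r\ge1$ and a rational $\varepsilon\in(0,\frac1{r+1})$. There is a polynomial-time map from 3SAT formulas to class-attribute matrices with $(1-\varepsilon)\frac r{r+1}\le Q\le\frac r{r+1}$ such that:*

*(a) if the formula is satisfiable, then $D_1\le\frac r{r+1}$;*

*(b) if it is unsatisfiable, then every $r$-sparse classifier has worst-case error at least $1-\varepsilon$.*

*Moreover, unless P = NP, no polynomial-time algorithm can take every matrix with $D_1\le\frac r{r+1}$ and return a circuit computing an $r$-sparse classifier $v\mapsto W(v)$ with $\operatorname{err}(W)<1-\varepsilon$.*

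Thus $D_r$ is NP-hard to approximate within any constant factor below $1+1/r$, and Theorem 4.2 achieves that factor.

For deterministic classifiers there is a sharp transition at $1/2$. If $Q\le\frac12-\varepsilon$, we can efficiently find one with accuracy at least $2\varepsilon$. If we only know $Q\le\frac12$, there may be none with accuracy above $\varepsilon$. Even when accuracy $1/2$ is attainable deterministically, exceeding $\varepsilon$ is NP-hard.

The same construction gives the full range of the pair $(Q,D_r)$, with no complexity assumption.

**Theorem 4.7.** *For every $r\ge1$, the closure of the set of pairs $(Q(A),D_r(A))$, over all class-attribute matrices $A$, is*
$$
\big\{(q,d):\ 0\le q\le d\le\min\{1,(1+1/r)q\}\big\}.
$$

In particular, for $\varepsilon\in(0,1]$, exactly $\lceil\log_2(1/\varepsilon)\rceil$ fair random bits are necessary and sufficient to guarantee error $(1+\varepsilon)Q$ on all matrices.

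## 5 Conclusions, Limitations, and Future Work

Restricting a ZSL method to a mixture of $r$ deterministic classifiers costs a factor of exactly $1+1/r$ in the worst case. The same factor marks the limit of efficient approximation.

Our results concern balanced classes and exact attribute detectors, and they do not address domain shift. The matrices that approach the factor $1+1/r$ have many classes. We report no experiments, so the size of the gap on benchmark matrices is unknown. For fixed $k\ge4$, we only know that the supremum of $D_1/Q$ lies in $[5/4,2]$. It tends to $2$ as $k$ grows, and the rate of convergence is open.

## A Deferred Proofs

**Proof of Lemma 3.1.** For each $j$, minimizing $\sum_v\mu(v)W_j(v)$ subject to $\mu\ge0$, $\sum_v\mu(v)=1$ and $\sum_v\mu(v)v=a_j$ is a bounded linear program. The product distribution with mean $a_j$ is feasible. The dual maximizes $f_j(a_j)$ over affine $f_j$ with $f_j\le W_j$ on the cube. Apply strong duality and average over $j$. ∎

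**Proof of Theorem 4.1.** A certificate of $W\in\mathcal G_r$ has $\lceil rf_j(v)\rceil_+\le rW_j(v)$, so it satisfies (1).

Conversely, given (1), increase the integers $\lceil rf_j(v)\rceil_+$ until they sum to $r$, and divide them by $r$. This gives $W\in\mathcal G_r$ with $f\le W$, and Lemma 3.1 applies.

For $r=1$, at most one $f_j(v)$ is positive, and it is at most $1$. So the argmax classifier $W$ also satisfies $f\le W$. ∎

**Proof of Theorem 4.2.** A certificate of any classifier is feasible in (2). Hence $L_r\le Q$.

Let $f$ be optimal in (2). We always have $\nu_j(v)\ge(r+1)f_j(v)-1$. When $\nu_j(v)\ge1$, we also have $\nu_j(v)<(r+1)f_j(v)$.

Suppose the list has at least $r+1$ entries, and let $S$ be the set of classes among the first $r+1$. Then $|S|\le r+1$, and
$$
r+1\le\sum_{j\in S}\nu_j(v)<(r+1)\sum_{j\in S}f_j(v)\le r+1,
$$
a contradiction. So $W$ is well defined, and $W_j(v)\ge((r+1)f_j(v)-1)/r$. The right side is affine in $v$. By Lemma 3.1,
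$$
1-\operatorname{err}(W)\ge\frac{(r+1)(1-L_r)-1}{r}=1-\Big(1+\frac1r\Big)L_r. \qquad ∎
$$

The next two proofs use a normal form. If $f$ is a certificate of $W$, then $h_j=1-f_j$ is nonnegative on the cube, and $\sum_jh_j(a_j)=k\operatorname{err}(W)$. Let $z_j\in\{0,1\}^n$ minimize $h_j$. On $[0,1]^n$ we can write
$$
h_j(v)=c_j+\sum_i w_{ji}\,|v_i-z_{ji}|,\qquad c_j,w_{ji}\ge0. \tag{3}
$$

**Proof of Theorem 4.3.** Let $\Phi$ be the minimum of the four expressions in the statement.

*Upper bound.* Consider rules that eliminate classes. The cost of a rule is the sum over $j$ of the probability that it eliminates $j$ when $j$ is the true class.

There is a rule of cost $y_{jl}$ that reads one attribute and eliminates either $j$ or $l$. There is also a rule of cost $x_j$ that reads at most one attribute and eliminates either $j$ or both other classes. (The term $1$ in $x_j$ corresponds to always eliminating $j$.)

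Each of the four expressions is the total cost of a set of rules that eliminates a class from every pair. Apply these rules, and output the surviving class, or class $1$ if none survives. An error requires the true class to be eliminated. A union bound gives $3D_1\le\Phi$.

*Lower bound.* Take (3) for a classifier with error $Q$. For $S\subseteq[3]$ we have $\sum_{j\in S}h_j\ge|S|-1$ on the cube. Minimizing coordinate by coordinate gives
$$
\sum_{j\in S}c_j+\sum_i\min\Big\{\sum_{j\in S:\,z_{ji}=0}w_{ji},\ \sum_{j\in S:\,z_{ji}=1}w_{ji}\Big\}\ge|S|-1. \tag{4}
$$

We define nonnegative numbers $\xi_j$ and $\zeta_{jl}=\zeta_{lj}$, starting from $\xi_j=c_j$ and $\zeta_{jl}=0$. An attribute with $z_{1i}=z_{2i}=z_{3i}$ contributes nothing to (4), and we skip it. For any other attribute, name the classes so that $z_{ji}\ne z_{li}=z_{l'i}$, and set
$$
\alpha=\min\{w_{ji},w_{li}\},\qquad\alpha'=\min\{w_{ji},w_{l'i}\},\qquad\tau=(\alpha+\alpha'-w_{ji})_+ .
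$$
Add $\tau$ to $\xi_j$, add $\alpha-\tau$ to $\zeta_{jl}$, and add $\alpha'-\tau$ to $\zeta_{jl'}$.

This attribute contributes $\alpha$, $\alpha'$ and $0$ to (4) for the pairs $jl$, $jl'$ and $ll'$. For the triple it contributes $\min\{w_{ji},w_{li}+w_{l'i}\}=\alpha+\alpha'-\tau$. Therefore (4) becomes
$$
\xi_j+\xi_l+\zeta_{jl}\ge1\quad(j\ne l),\qquad\sum_j\xi_j+\sum_{j<l}\zeta_{jl}\ge2. \tag{5}
$$

For the same attribute, write $d_j=|A_{ji}-z_{ji}|$, and define $d_l,d_{l'}$ likewise. Its contribution to $\sum_jh_j(a_j)$ is at least
$$
\tau(d_j+d_l+d_{l'})+(\alpha-\tau)(d_j+d_l)+(\alpha'-\tau)(d_j+d_{l'})\ \ge\ \tau x_j+(\alpha-\tau)y_{jl}+(\alpha'-\tau)y_{jl'} .
$$
Since also $c_j\ge c_jx_j$, we get
$$
3Q\ge\sum_j\xi_jx_j+\sum_{j<l}\zeta_{jl}y_{jl}.
$$
By (5) and weak duality, $3Q\ge2\lambda+\sum_{j<l}\lambda_{jl}$ for all nonnegative multipliers that satisfy
$$
\lambda+\lambda_{jl}\le y_{jl},\qquad\lambda+\lambda_{jl}+\lambda_{jl'}\le x_j. \tag{6}
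$$

Put $t=\max_j(y_{jl}+y_{jl'}-x_j)_+$, so that $\Phi=y_{12}+y_{13}+y_{23}-t$.

**First case:** $t\le y_{jl}$ for all pairs. Then $\lambda=t$ and $\lambda_{jl}=y_{jl}-t$ satisfy (6) and have value $\Phi$.

**Second case:** $t>y_{jl}$ for some pair. Say $t=y_{12}+y_{13}-x_1$. The definitions give $x_j\ge y_{jl}$ for all $j\neq l$. Hence $t\le\min\{y_{12},y_{13}\}$, and so $y_{23}<t$. It follows that
$$
0\le x_1-y_{23}\le(y_{12}-y_{23})+(y_{13}-y_{23}).
$$
We can thus choose $\lambda_{1l}\in[0,y_{1l}-y_{23}]$ for $l=2,3$ with sum $x_1-y_{23}$. Set $\lambda=y_{23}$ and $\lambda_{23}=0$. Then (6) holds, using $y_{1l}\le x_l$ for $l=2,3$. The value is $x_1+y_{23}=\Phi$.

In both cases $\Phi\le3Q\le3D_1\le\Phi$. ∎

For two matrices $A$ and $A'$, let $A\oplus A'$ be the matrix with rows $(a_j,\mathbf 0,0)$ and $(\mathbf 0,a'_j,1)$.

**Lemma A.1.** *If $A$ and $A'$ have $k$ and $k'$ classes, then $(k+k')Q(A\oplus A')=kQ(A)+k'Q(A')$. The same holds for $D_r$.*

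*Proof.* The two groups of classes are supported on the disjoint faces $\{(v,\mathbf 0,0)\}$ and $\{(\mathbf 0,v',1)\}$. A classifier can be chosen independently on these faces, and predicting a class of the other group never helps. ∎

**Proof of Proposition 4.4.** Take (3) for an optimal deterministic classifier. We may assume $\sum_jh_j(a_j)=4D_1\le15\delta$.

Call a term of (3) *costly* if $|A_{ji}-z_{ji}|\ge1/2$. In each $h_j$, the constant and the weights of the costly terms sum to at most $30\delta$. The remaining terms of $h_0$ can be written as
$$
(1-30\delta)\sum_{i\in[3]}\omega_i(1-v_i),\qquad\omega_i\ge0.
$$
For $j\in[3]$, the remaining terms of $h_j$ are separator terms that vanish on $F_j$, together with
$$
(1-30\delta)\sum_{i\in[3]\setminus\{j\}}u_{ji}v_i,\qquad u_{ji}\ge0.
$$
Consequently $4D_1\ge\delta(1-30\delta)\big(6\sum_i\omega_i+\sum_{j,i}u_{ji}\big)$.

Since the classifier is deterministic, $\max\{h_0(v),h_j(v)\}\ge1$ for every $v$. Let $\{j,i,i'\}=[3]$, and take $v\in F_j$ with $v_j=1$. The choices $(v_i,v_{i'})=(0,0),(1,1),(0,1)$ give
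$$
\omega_i+\omega_{i'}\ge1,\qquad u_{ji}+u_{ji'}\ge1,\qquad\max\{\omega_i,u_{ji'}\}\ge1 .
$$
If some $\omega_i\ge1$, then $\sum\omega_i\ge2$ and $\sum u_{ji}\ge3$. Otherwise all six $u_{ji}$ are at least $1$, and $\sum\omega_i\ge3/2$. Either way $6\sum\omega_i+\sum u_{ji}\ge15$, which proves the first claim.

For the second claim, recall that $Q\le3\delta$ and let $\delta$ be small. Theorem 4.2 gives $Q\ge D_1/2>0$. For $k>4$, add one-class matrices using Lemma A.1. ∎

**Proof of Theorem 4.5.** Put $\delta=1/(32r)$, $N=32r^2$ and $\chi=2v-\mathbf 1$. Write a certificate of an $r$-sparse classifier as $f_j(v)=c_j+t_j\langle b_j,\chi\rangle$, with $t_j\ge0$ and $\|b_j\|_1=1$. The hypothesis gives $f_j(a_j)\le c_j+t_j\delta$.

Call $j$ *active* if $f_j(a_j)>0$. For an active class, $\langle b_j,\chi\rangle\ge\delta$ implies $f_j(v)>0$. So each $\chi\in\{\pm1\}^n$ satisfies $\langle b_j,\chi\rangle\ge\delta$ for at most $r$ active classes.

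Suppose $J$ is a set of $N$ active classes, and let $s_j$ be independent uniform signs. Khintchine's inequality states that $\mathbb E|\sum_js_j\alpha_j|\ge\|\alpha\|_2/\sqrt2$ (Szarek, 1976). Together with Cauchy–Schwarz, it gives
$$
\mathbb E\Big\|\sum_{j\in J}s_jb_j\Big\|_1\ge\frac1{\sqrt{2N}}\sum_i\sum_{j\in J}|b_{ji}|=\sqrt{N/2}=4r .
$$
Splitting $J$ by sign yields $S\subseteq J$ with $\|\sum_{j\in S}b_j\|_1\ge2r$. For a sign vector $\chi$ of this sum,
$$
2r\le\sum_{j\in S}\langle b_j,\chi\rangle\le r+(N-r)\delta<2r,
$$
a contradiction. Hence fewer than $N$ classes are active. Since each $f_j(a_j)\le1$, we have $\operatorname{acc}(f)\le N/k$.

For the second claim, let $n\ge k$ be a power of two, and let $z_1,\dots,z_k\in\{\pm1\}^n$ be distinct rows of a Hadamard matrix. Set $a_j=(\mathbf 1+\delta z_j)/2$. By Bessel's inequality, the numbers $(\langle z_j,\chi\rangle/n)^2$ sum to at most $1$. So there is a classifier with $W_j(v)\ge(\langle z_j,\chi\rangle/n)^2$. Under class $j$, the mean of $\langle z_j,\chi\rangle/n$ is $\delta$. By Jensen's inequality, the accuracy is at least $\delta^2$. ∎

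Theorem 4.6 is proved in Appendix B.

**Proof of Theorem 4.7.** The stated region is the triangle with vertices $(0,0)$, $(1,1)$ and $(\frac r{r+1},1)$. It contains all the pairs by Theorem 4.2. By Lemma A.1, sums of many copies of two matrices realize every rational convex combination of their pairs. So the closure is convex, and it suffices to approach the three vertices.

Two classes with a separator give $(0,0)$. A matrix with $k$ equal rows has $Q=D_r=1-1/k$, which approaches $(1,1)$. Applying Theorem 4.6 to an unsatisfiable formula, with $\varepsilon\to0$, gives the third vertex. ∎

## B Construction of the Hard Matrices

Throughout this appendix $m=r+1\ge2$, and we identify $[m]$ with the integers modulo $m$.

We will arrange the classes in overlapping blocks of size $m$, so that only classes in a common block can be confused. A randomized classifier can give every member of a block probability $1/m$. An $r$-sparse classifier must always leave one member out. We show that it can keep noticeable accuracy only by encoding a good solution of a Label Cover instance.

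### B.1 Auxiliary Results

A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ for $U$ and $\Sigma'$ for $V$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem B.1** (Arora et al., 1998; Feige, 1998; Raz, 1998)**.** *For every $\gamma>0$ there are a constant $\Delta$ and a polynomial-time map from 3SAT formulas to Label Cover instances with the following properties. The graph is biregular, and all degrees and alphabet sizes are at most $\Delta$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.*

A *colored tuple* is an ordered $m$-tuple of distinct elements of $[M]$ together with a color in $[C]$. The incidence graph of a family of colored tuples joins each tuple to its $m$ elements.

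**Lemma B.2.** *For every integer $C\ge1$, every $K>0$ and every $\rho\in(0,1)$, there are $M$ and a family $\Gamma$ of colored tuples such that:*

1. *the incidence graph of $\Gamma$ has no cycle of length at most $8$;*
2. *for every color and all sets $X_1,\dots,X_m\subseteq[M]$ of size at least $\rho M$, more than $KM$ tuples of that color lie in $X_1\times\dots\times X_m$.*

*Proof.* Include each colored tuple independently with probability $q=M^{1-m}\ln M$, and let $M\to\infty$.

For $\ell=2,3,4$, the expected number of cycles of length $2\ell$ is at most
$$
M^\ell(Cm^2M^{m-2}q)^\ell=(Cm^2\ln M)^\ell .
$$
So with probability $1-o(1)$ there are at most $M$ such cycles in total.

For a given color and given sets, the number of tuples in the product is binomial. Its mean is at least $(\rho M-m)^mq\ge\kappa M\ln M$, where $\kappa=(\rho/2)^m$. By the Chernoff bound, it falls below $\frac\kappa2M\ln M$ with probability at most $\exp(-\frac\kappa8M\ln M)$. There are at most $C2^{mM}$ choices of color and sets, so with probability $1-o(1)$ this never happens.

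Fix an outcome with both properties, and delete one tuple from each short cycle. Each product keeps at least $\frac\kappa2M\ln M-M>KM$ tuples of each color. ∎

**Lemma B.3.** *Let $\beta_1,\dots,\beta_m\in\mathbb R^{\Sigma'}$ satisfy $\|\beta_p\|_1\le m$. Suppose that for each $\tau\in\Sigma'$, at most one $p$ has $|\beta_p(\tau)|>\eta$. Then some $\phi:\Sigma'\to[m]$ satisfies*
$$
\sum_\tau\beta_p(\tau)\Big(\mathbf 1[\phi(\tau)=p]-\frac1m\Big)\ge-\sqrt{m^3\eta}\qquad\text{for all }p\in[m].
$$

*Proof.* Partition $\Sigma'$ into sets $I_1,\dots,I_m$ so that $|\beta_p(\tau)|\le\eta$ whenever $\tau\notin I_p$. For a uniformly random $\psi:\Sigma'\to[m]$, and $p,q,s\in[m]$, let
$$
Z_{p,q,s}=\sum_{\tau\in I_q}\beta_p(\tau)\Big(\mathbf 1[\psi(\tau)=s]-\frac1m\Big).
$$
The summands are independent and have mean zero, so $\mathbb EZ_{p,q,s}^2\le\frac1m\sum_{\tau\in I_q}\beta_p(\tau)^2$. We can therefore fix $\psi$ with
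$$
\sum_p\sum_{q\ne p}\sum_sZ_{p,q,s}^2\le\sum_p\eta\|\beta_p\|_1\le m^2\eta .
$$
For each $q$ we have $\sum_sZ_{q,q,s}=0$, so there is $s_q$ with $Z_{q,q,s_q}\ge0$. Define $\phi=\psi+q-s_q$ on $I_q$. The sum in the statement equals
$$
Z_{p,p,s_p}+\sum_{q\ne p}Z_{p,q,\,p-q+s_q}.
$$
The first term is nonnegative. The rest is at least $-\sqrt{m\cdot m^2\eta}$ by Cauchy–Schwarz. ∎

### B.2 The Matrix

Set
$$
\eta=\frac{\varepsilon^2}{64m^3},\qquad\gamma=\frac{\varepsilon\eta^2}{8m^3},
$$
and take an instance from Theorem B.1 for this $\gamma$.

**Tests.** A *test* consists of edges $e_1=(u_1,w),\dots,e_m=(u_m,w)$ with a common right endpoint, together with a map $\phi:\Sigma'\to[m]$. Repeated edges are allowed. Each $u\in U$ occurs in at most $\Delta^{m+1}m^\Delta$ tests. Hence we can color the tests greedily with a constant number $C$ of colors, so that distinct tests sharing a left vertex get distinct colors.

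Let $N$ be a constant such that the $\ell_1$ ball of radius $m$ in dimension at most $\Delta$ can be partitioned into at most $N$ *cells* of $\ell_1$-diameter at most $\varepsilon/8$. Take $M$ and $\Gamma$ from Lemma B.2 with this $C$ and with
$$
K=\frac{16m^2}{\varepsilon},\qquad\rho=\frac{\varepsilon}{8N}.
$$
Both $M$ and $\Gamma$ depend only on $r$ and $\varepsilon$.

**Classes and blocks.** The set of classes is $U\times[M]$. For every test, and every tuple $(x_1,\dots,x_m)\in\Gamma$ of the same color, create a *block* with members $(u_1,x_1),\dots,(u_m,x_m)$, in this order. Two distinct classes are *adjacent* if they share a block.

**Lemma B.4.**

1. *Two distinct classes share at most one block.*
2. *A class outside a block is adjacent to at most one of its members. In particular, a set of pairwise adjacent classes has size at most $m$.*
3. *Two distinct nonadjacent classes have at most one common neighbor.*

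*Proof.* Map the incidence graph of classes and blocks to that of $\Gamma$, sending $(u,x)$ to $x$ and each block to its colored tuple.

The members of a block have distinct images. Distinct blocks containing a given class $(u,x)$ also have distinct images. Indeed, both of their tests contain $u$, so equal colors force equal tests, and then equal tuples force equal blocks.

A cycle therefore maps to a closed non-backtracking walk of the same length, and such a walk contains a cycle. So the incidence graph of classes and blocks has no cycle of length at most $8$. A failure of any of the three claims would produce such a cycle. ∎

**Attributes.** Let $j$ be the $p$-th member of a block $B$ with test $(e_1,\dots,e_m,\phi)$. For $\sigma\in\Sigma$, define
$$
\theta_B(j,\sigma)=\mathbf 1[\phi(\pi_{e_p}(\sigma))=p].
$$
The matrix has one separator for each pair of distinct nonadjacent classes. It also has a *label attribute* $(j,\sigma)$ for each class $j$ and each $\sigma\in\Sigma$, with entries
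$$
A_{l,(j,\sigma)}=\begin{cases}1/m&\text{if } l=j,\\ \theta_B(j,\sigma)&\text{if } l\ne j \text{ and } l,j \text{ share the block } B,\\ 1/2&\text{otherwise.}\end{cases}
$$
This is well defined by Lemma B.4(1), and the matrix can be built in polynomial time.

### B.3 Upper Bounds on the Error

**Lemma B.5.** *We always have $Q\le1-1/m$. If the instance has value $1$, then $D_1\le1-1/m$.*

*Proof.* Because of the separators, the classes $j$ with $v\in F_j$ are pairwise adjacent. So there are at most $m$ of them. Choosing uniformly among them, when there are any, gives accuracy at least $1/m$ on every class.

Now suppose that labels $\sigma_u$ and $\tau_w$ satisfy all edges. For $j=(u,x)$, let
$$
R_j=\{v\in F_j:\ v_{(j,\sigma_u)}=1\}.
$$
Every consistent $\mu_j$ gives $R_j$ probability $1/m$. It suffices to show that these sets are pairwise disjoint, since we can then predict $j$ on $R_j$.

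For nonadjacent classes, this follows from their separator. Consider instead two members of a block $B$ whose test has right endpoint $w$ and map $\phi$. At least one of them, say $j=(u_p,x_p)$, is in a position $p\ne\phi(\tau_w)$. Since $\pi_{e_p}(\sigma_{u_p})=\tau_w$, we have $\theta_B(j,\sigma_{u_p})=0$. The other member thus fixes the attribute $(j,\sigma_{u_p})$ to $0$, whereas this attribute equals $1$ on $R_j$. ∎

### B.4 Lower Bound on the Error

For a block $B$ and a bit $s$, define the *probe* $v^{B,s}\in\{0,1\}^n$ as follows. An attribute fixed by some member of $B$ takes that fixed value. Every other attribute takes the value $s$.

No conflict arises. A separator is fixed by at most one member, since the members are pairwise adjacent. A label attribute of a class outside $B$ is fixed by at most one member, by Lemma B.4(2). A label attribute $(j,\sigma)$ with $j\in B$ is free for $j$, and all other members fix it to $\theta_B(j,\sigma)$.

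**Lemma B.6.** *Let $f$ be an affine tuple with every $f_j\le1$ on the cube. Suppose that for every probe $v^{B,s}$, some $j\in B$ has $f_j(v^{B,s})\le0$. If $\operatorname{acc}(f)>\varepsilon$, then the Label Cover instance has value greater than $\gamma$.*

*Proof.* Write $f_j(v)=f_j(a_j)+\sum_ib_{ji}(v_i-A_{ji})$.

**Step 1: selecting classes.** Call $j$ *good* if $f_j(a_j)\ge\varepsilon/2$. Since every $f_j(a_j)\le1$, more than an $\varepsilon/2$ fraction of the classes are good.

The free entries of $A$ lie in $[1/m,1-1/m]$. Maximizing $f_j$ over $F_j$ therefore shows that each good class satisfies
$$
\sum_{i\text{ free for }j}|b_{ji}|\le m. \tag{7}
$$

Let $O_j$ be the set of free attributes of $j$ other than its own label attributes $(j,\sigma)$. Then $A_{ji}=1/2$ for all $i\in O_j$. For each $j$, at least one bit $s$ satisfies
$$
\Big(s-\frac12\Big)\sum_{i\in O_j}b_{ji}\ge0. \tag{8}
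$$
Fix a bit $s$ such that more than an $\varepsilon/4$ fraction of all classes are good and satisfy (8). Call these classes *selected*.

Let $U'$ be the set of $u\in U$ for which at least $\varepsilon M/8$ of the classes $(u,x)$ are selected. Then $|U'|>\varepsilon|U|/8$.

By (7), the vector $(b_{j,(j,\sigma)})_{\sigma\in\Sigma}$ of a selected class $j$ lies in one of the $N$ cells. For each $u\in U'$, choose $X_u\subseteq[M]$ of size at least $\rho M$ such that the classes in $\{u\}\times X_u$ are selected and their vectors lie in a common cell. Let $\bar b_u$ be a point of that cell. For an edge $e=(u,w)$ with $u\in U'$, define
$$
\beta_e(\tau)=\sum_{\sigma:\ \pi_e(\sigma)=\tau}\bar b_u(\sigma),\qquad H_e=\{\tau\in\Sigma':\ |\beta_e(\tau)|>\eta\}.
$$
Then $\|\beta_e\|_1\le\|\bar b_u\|_1\le m$, and so $|H_e|\le m/\eta$.

**Step 2: controlling the other attributes.** For a good class $j$ in a block $B$, let $\ell(j,B)$ be the sum of $|b_{ji}|$ over those $i\in O_j$ that are fixed by another member of $B$.

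Each $i\in O_j$ is fixed by at most two neighbors of $j$. This is immediate for a separator. Any other $i\in O_j$ has the form $(l,\sigma)$, with $l\neq j$ not adjacent to $j$. Only neighbors of $l$ fix it, so Lemma B.4(3) applies.

Each neighbor shares exactly one block with $j$. Hence (7) gives $\sum_{B\ni j}\ell(j,B)\le2m$. Say that $j$ *spoils* $B$ if $\ell(j,B)>\varepsilon/8$. A good class spoils at most $16m/\varepsilon$ blocks.

**Step 3: the sets $H_e$ must intersect.** Let $e_p=(u_p,w)$, for $p\in[m]$, be edges with all $u_p\in U'$, with repetitions allowed. We claim that
$$
H_{e_p}\cap H_{e_q}\ne\emptyset\quad\text{for some }p\ne q. \tag{9}
$$
Suppose not. Since $\sqrt{m^3\eta}=\varepsilon/8$, Lemma B.3 gives a map $\phi$ such that
$$
\sum_\tau\beta_{e_p}(\tau)\Big(\mathbf 1[\phi(\tau)=p]-\frac1m\Big)\ge-\frac\varepsilon8\qquad\text{for all }p. \tag{10}
$$

Consider the test $(e_1,\dots,e_m,\phi)$. By Lemma B.2, more than $KM$ of its blocks come from tuples in $X_{u_1}\times\dots\times X_{u_m}$. These blocks involve at most $mM$ classes, all of them selected. Together those classes spoil at most $mM\cdot16m/\varepsilon=KM$ blocks. So one of these blocks, $B$, is spoiled by none of its members.

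Let $j$ be the $p$-th member of $B$. We bound each part of $f_j(v^{B,s})$.

- The constant term $f_j(a_j)$ is at least $\varepsilon/2$.
- The attributes fixed by $j$ contribute $0$.
- The attributes in $O_j$ contribute at least $-\varepsilon/8$. They would contribute a nonnegative amount if they all equalled $s$, by (8). Those fixed by other members change this by at most $\ell(j,B)\le\varepsilon/8$.
- The attributes $(j,\sigma)$ contribute $\sum_\sigma b_{j,(j,\sigma)}(\theta_B(j,\sigma)-1/m)$. Replacing the coefficients by $\bar b_{u_p}$ changes this by at most $\varepsilon/8$ and gives the left side of (10). So they contribute at least $-\varepsilon/4$.

Thus $f_j(v^{B,s})\ge\varepsilon/8>0$ for every $j\in B$. This contradicts the hypothesis and proves (9).

**Step 4: decoding a labeling.** Applying (9) to $m$ copies of one edge shows that $H_e\ne\emptyset$ for every edge $e$ leaving $U'$. In particular, $\bar b_u\ne0$ for $u\in U'$.

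For each $w$ with a neighbor in $U'$, take a maximal family of edges from $U'$ to $w$ whose sets $H_e$ are pairwise disjoint. Let $\Lambda_w$ be the union of these sets. By (9) the family has fewer than $m$ edges, so $|\Lambda_w|\le m^2/\eta$. By maximality and nonemptiness, $\Lambda_w$ meets $H_e$ for every edge $e$ from $U'$ to $w$.

Label each such $w$ uniformly from $\Lambda_w$. Independently, give each $u\in U'$ the label $\sigma$ with probability $|\bar b_u(\sigma)|/\|\bar b_u\|_1$. Label all other vertices arbitrarily.

Consider $e=(u,w)$ with $u\in U'$, and pick $\tau\in H_e\cap\Lambda_w$. The label of $u$ projects to $\tau$ with probability at least $|\beta_e(\tau)|/m\ge\eta/m$. The label of $w$ equals $\tau$ with probability at least $\eta/m^2$. So $e$ is satisfied with probability at least $\eta^2/m^3$.

By regularity, more than an $\varepsilon/8$ fraction of the edges leave $U'$. The value therefore exceeds $\varepsilon\eta^2/(8m^3)=\gamma$. ∎

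### B.5 Proof of Theorem 4.6

Lemma B.5 gives (a) and the bound $Q\le\frac r{r+1}$.

For (b), let $f$ be a certificate of an $r$-sparse classifier $W$. A block has $r+1$ members, so at each of its probes $v$, some member has $f_j(v)\le W_j(v)=0$. The instance has value at most $\gamma$, so Lemma B.6 gives $1-\operatorname{err}(W)=\operatorname{acc}(f)\le\varepsilon$.

To ensure the lower bound on $Q$, the reduction also computes $L_r$. If $L_r\ge(1-\varepsilon)\frac r{r+1}$, it outputs $A$, and $Q\ge L_r$. Otherwise Theorem 4.2 gives $D_r<1-\varepsilon$, so the formula is satisfiable by (b). The reduction then outputs a matrix with $r+1$ equal rows, for which $Q=D_1=\frac r{r+1}$.

Finally, suppose that an algorithm as in the last statement exists. Run it, within its time bound, on the matrix $A$ of Section B.2. Evaluate the returned circuit $W$ on the polynomially many probes. Reject unless each output is a probability vector with at most $r$ positive entries.

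Next, maximize $\operatorname{acc}(f)$ subject to $f_j\le1$ on the cube and $f_j(v)\le W_j(v)$ at every probe, for all $j$. The cube constraints can be encoded as in Section 4.1, so this is a linear program of polynomial size. Accept exactly when the maximum exceeds $\varepsilon$.

If the formula is satisfiable, then $\operatorname{err}(W)<1-\varepsilon$. A certificate of $W$ is then feasible and has value above $\varepsilon$, so we accept. If the formula is unsatisfiable, every feasible $f$ has value at most $\varepsilon$ by Lemma B.6, so we reject. This decides 3SAT in polynomial time. ∎
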